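# Federated Learning with Differential Privacy and with the Minimum Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated learning algorithms aim for few rounds, since every round costs communication and adds noise. We determine how few rounds are possible. Consider $n\ge2$ clients with $N$ records each, an untrusted server, and smooth strongly convex losses in dimension $d\ge 2$. For every fixed $d$ and $T$ we find, up to polylogarithmic factors, the minimax error of $T$-round $(\epsilon,\delta)$-differentially private protocols with unrestricted messages and local computation. For inverse polynomial $\delta$ the mean squared error is $B^{-\min\{2T/d,\,1\}}$, where $B=n\epsilon^2N^2$. Hence, as the data sets grow, the optimal rate takes exactly $\lceil d/2\rceil$ rounds, and Gaussian noise attains this number. With Lipschitz Hessians it takes $\lceil\log_2(d+4)\rceil-2$ rounds. For $\delta=0$ and a fixed number of clients, $\lceil d/2\rceil$ becomes $d$.

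## 1 Introduction

In Federated Learning (FL), clients train a common model by exchanging messages with a server. If the server is not trusted, then each client's messages must be differentially private with respect to its records. Van Dijk et al. (2020) propose an asynchronous SGD algorithm for this setting whose sample sizes increase from round to round. For strongly convex problems, $K$ gradient computations then fit into about $\sqrt K$ rounds. They argue that this also benefits Differential Privacy (DP), because less Gaussian noise is aggregated over fewer rounds.

How far can the number of rounds be reduced? Without privacy one round is enough, since clients can send their data. With privacy, a client may still send a very long noisy description of its loss function, so lower bounds for gradient methods do not answer the question. For unrestricted protocols, the closest result we know is that of Dagan and Feldman (2020). It treats one round and one record per client, and leaves several rounds open. Gao et al. (2024) list a rigorous round lower bound for private FL as an open problem.

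**Challenge.** We want the best accuracy that any private protocol can reach in $T$ rounds, with upper and lower bounds close enough to tell $T$ rounds from $T+1$.

The main insight is that privacy acts as a bandwidth limit. However long the messages are, the server can learn only about

$$M=\frac{n\epsilon^2N^2}{\min\{\ln(1/\delta),\ \lceil\epsilon N\rceil\}} \tag{1}$$

unrelated values to constant accuracy. It can spend them on a grid of $M$ points around its current model, which reduces the distance to the optimum by a factor $M^{1/d}$ per round. We prove that no protocol is faster.

Related work and the origin of our tools are discussed in Supplemental Material A. Our contributions are:

**Reduced number of rounds:** We give a protocol that reaches the optimal private rate in a number of rounds that does not grow with the amount of data, see Theorem 1.

**A lower bound for all protocols:** We match its accuracy for every number of rounds, see Theorem 2. The bound needs no assumption on the form of the messages or on how the privacy budget is divided over rounds. It holds for condition number 2 in every dimension.

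**The benefit of Gaussian noise:** We obtain the exact number of rounds from inverse polynomial $\delta$ down to $\delta=0$, see Theorem 3. For a fixed number of clients, Gaussian noise needs half the rounds of the best pure DP protocol.

## 2 Private distributed optimization

Client $c\in\{1,\dots,n\}$ holds a data set $\mathcal D_c$ of $N$ records. The data sets are arbitrary and may differ greatly between clients. The goal is to approximate

$$w_*=\arg\min_{w\in\mathbb R^d}\Big\{F(w)=\frac1{nN}\sum_{c=1}^n\sum_{\xi\in\mathcal D_c}f(w;\xi)\Big\}.$$

**Definition 1.** Let $\beta\ge1$ be an integer and $L\ge2$. The class $\mathcal F_\beta$ consists of all $f\in C^{\beta+1}(\mathbb R^d)$ with $\|\nabla f(0)\|\le1$, with $\nabla^2f\succeq I$, and with $\|\nabla^if\|\le L$ in operator norm for $2\le i\le\beta+1$.

So $\beta=1$ gives $L$-smooth strongly convex losses, and $\beta=2$ adds a Lipschitz Hessian. A record may have any loss in $\mathcal F_\beta$. Notice that $\|w_*\|\le1$.

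**Definition 2.** A *$T$-round protocol* starts with public coins $Y_0$. In round $t=1,\dots,T$ the clients simultaneously send finite strings $Y_{c,t}$. Each string is computed from the client's data, its private coins and the earlier transcript $Y_{<t}$. The output $\hat w$ is a function of the full transcript $Y$. The protocol is *$(\epsilon,\delta)$-DP* if

$$\Pr\nolimits_{\mathcal D}[Y\in S]\le e^\epsilon\Pr\nolimits_{\mathcal D'}[Y\in S]+\delta$$

for all sets $S$, whenever $\mathcal D'$ arises from $\mathcal D$ by replacing one record of one client.

For $N=1$ this is the fully interactive local model of DP. The definition also covers asynchronous algorithms with data-independent timing whose server broadcasts $T-1$ times before its output. We assign a message to round $j+1$ if the latest broadcast its sender has received is the $j$-th.

We study

$$\mathrm{Err}_T=\inf_{\text{protocols}}\ \sup_{\text{data}}\ \mathbb E\|\hat w-w_*\|^2,$$

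where the infimum is over $(\epsilon,\delta)$-DP $T$-round protocols. Besides $M$ from (1), with $\ln(1/0)=\infty$, we use

$$B=n\epsilon^2N^2,\qquad \Lambda=\ln(nN),\qquad \gamma_T=\frac{\beta+\beta^2+\dots+\beta^T}{d}.$$

Throughout we assume

$$n\ge2,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le(nN)^{-1.1},\qquad M\ge1 .$$

### 2.1 Multiresolution solution

Let $Q$ be a cube, and divide it into $2^{jd}$ equal cells. Let $G_j$ be the equispaced grid on $Q$ with $\beta2^j+1$ points per side. Let $I_j$ interpolate values on $G_j$ by a function that is, on each cell, a polynomial of degree at most $\beta$ in each variable. The *tables* of a loss $f$ are

$$\Delta_0f=\nabla f|_{G_0},\qquad \Delta_jf=(\nabla f-I_{j-1}\nabla f)|_{G_j}\quad(j\ge1).$$

Finer tables are longer, but their entries are smaller and so are less sensitive to one record. Let $J$ be the integer with $2^{Jd}\le M<2^{(J+1)d}$, and let $C_0$ be a large constant.

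**Algorithm 1.** Set $w_0=0$ and $\rho_0=1$. For $t=1,\dots,T$:

1. The server broadcasts the cube $Q=w_{t-1}+[-\rho_{t-1},\rho_{t-1}]^d$.
2. Each client sends noisy versions of its average tables for $j=0,\dots,J$, as specified in Lemma 1 of Supplemental Material A. The server combines them into estimates $\hat\Delta_j$ of $\Delta_jF$.
3. The server forms $\hat g=\sum_{j=0}^JI_j\hat\Delta_j$. It lets $w_t$ minimize $\|\hat g\|$ over the intersection of $Q$ and the unit ball.
4. It sets $\rho_t=\min\{1,\ \Lambda^{C_0}\max\{(\rho_{t-1}M^{-1/d})^\beta,\ B^{-1/2}\}\}$.

The output is $w_T$. Supplemental Material A proves:

**Theorem 1.** *Let $d\ge2\beta$. There are constants $C_0$ and $C$, depending only on $d,\beta,L,T$, such that for $nN\ge C$ Algorithm 1 is $(\epsilon,\delta)$-DP and*

$$\mathbb E\|w_T-w_*\|^2\le\Lambda^C\big(M^{-2\gamma_T}+B^{-1}\big).$$

If $d<2\beta$, we can add dummy coordinates to reach dimension $2\beta$. One round then gives error $\Lambda^{O(1)}/M$, which is already the optimal rate for inverse polynomial $\delta$.

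## 3 Lower bounds from differential privacy

The next theorem is our main result. Its proof is in Supplemental Material B.

**Theorem 2.** *There is a constant $c>0$, depending only on $\beta$, such that for all $d,T\ge1$, and all $nN$ above a threshold depending only on $T$,*

$$\mathrm{Err}_T\ \ge\ \max\Big\{c^{\,d\gamma_T}\big(T^{10}\Lambda^2M\big)^{-2\gamma_T},\ \ \frac1{68^2B}\Big\}.$$

The factor $c^{\,d\gamma_T}=c^{\,\beta+\dots+\beta^T}$ does not depend on $d$. The second term is the familiar cost of privately averaging one number, while the first term is new.

The hard instance is a tree of nested balls in which each ball has somewhat more than $M$ children. Two teams of clients own alternate levels. Inside each ball, the losses of the owning team push the optimum into one of the children. A team does not know which of its balls matters until the other team has spoken, and privacy prevents it from reporting on all of them. The server therefore descends only one level per round.

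Theorems 1 and 2 together give the following.

**Theorem 3.** *Fix $\beta$, $L$, $T$ and $d\ge2\beta$. For large $nN$,*

$$\Lambda^{-O(1)}\ \le\ \frac{\mathrm{Err}_T}{M^{-2\gamma_T}+B^{-1}}\ \le\ \Lambda^{O(1)}.$$

*In particular, fix $\epsilon$ and let $nN\to\infty$ with $M=B^{a+o(1)}$ for some $a>0$. Then $T$ rounds reach the optimal rate $B^{-1+o(1)}$ if and only if*

$$\beta+\beta^2+\dots+\beta^T\ \ge\ \frac d{2a}.$$

The last statement follows because $B\ge\epsilon^2nN$, so that $\Lambda=B^{o(1)}$.

**Parameter selection.** The smallest number of rounds that reaches the optimal rate is as follows.

| Privacy regime | $a$ | Smooth ($\beta=1$) | Lipschitz Hessian ($\beta=2$) |
|---|---|---|---|
| $\delta=(nN)^{-b}$, $b\ge1.1$ | $1$ | $\lceil d/2\rceil$ | $\lceil\log_2(d+4)\rceil-2$ |
| $\delta=0$, $N=1$ | $1$ | $\lceil d/2\rceil$ | $\lceil\log_2(d+4)\rceil-2$ |
| $\delta=\exp(-N^b)$, $0<b<1$, $n$ fixed | $1-b/2$ | $\lceil d/(2-b)\rceil$ | $\lceil\log_2(2+d/(2-b))\rceil-1$ |
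| $\delta=0$, $n$ fixed | $1/2$ | $d$ | $\lceil\log_2(d+2)\rceil-1$ |

For example, take two clients, $d=10$, $\beta=1$, $\epsilon=1$ and $\delta=N^{-2}$. Up to logarithms, the best error after $T\le5$ rounds is $N^{-2T/5}$, and further rounds do not help. Each round saved below five multiplies the error by $N^{2/5}$, whatever the sample sizes, step sizes and noise distribution. For $\delta=0$ the error is $N^{-T/5}$ for $T\le10$.

These counts concern fixed $d$ and growing data sets. When $\ln B$ is small compared to $d$, the $O(L\ln B)$ rounds of noisy gradient descent can be fewer. Algorithm 1 also uses up to $O(M)$ gradients per record in each round. It shows that Theorem 2 is tight, but it is not an efficient replacement for SGD.

## 4 Conclusion

We have determined, up to logarithmic factors, the trade-off between rounds and accuracy in private FL for strongly convex problems of fixed dimension. The number of rounds can be reduced to an explicit constant. Any further reduction loses a power of the data size in accuracy. The exact logarithmic factors remain open, as do the corresponding rates for i.i.d. clients with many records and for linear models.

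# Appendix

## A Algorithms

In this section, implied constants depend only on $d,\beta,L,T$. Since $M\le B\le(nN)^2$, we have $J=O(\Lambda)$. We use the following facts from Dwork and Roth (2014).

- Privacy parameters add under adaptive composition.
- For a vector of $\ell_1$-sensitivity $s$, Laplace noise of scale $s/\epsilon_1$ gives $(\epsilon_1,0)$-DP.
- For a vector of $\ell_2$-sensitivity $s$ and $\epsilon_1<1$, Gaussian noise with standard deviation above $s\sqrt{2\ln(1.25/\delta_1)}/\epsilon_1$ gives $(\epsilon_1,\delta_1)$-DP.

We set $\epsilon_1=\epsilon/(2T(J+1))$ and $\delta_1=\delta/(T(J+1))$. The noisy numbers below are sent rounded to multiples of $(nN)^{-4}$, which affects neither privacy nor the error bounds.

**Lemma 1.** *Suppose each record determines a vector in $[-1,1]^D$, where $D=O(M)$. One $(\epsilon_1,\delta_1)$-DP message per client lets the server estimate the average of all $nN$ vectors with $\ell_\infty$ error $\Lambda^{O(1)}\sqrt{D/M}$, except with probability $(nN)^{-3}$. For $D=O(1)$ the error can be made $\Lambda^{O(1)}/\sqrt B$.*

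**Proof.** Each coordinate of a client's average has sensitivity $2/N$. Let $m=\lceil\epsilon N\rceil$.

Suppose $\ln(1/\delta)\le m$. Each client applies the Gaussian mechanism with $s=2\sqrt D/N$, and the server averages. The remaining noise has standard deviation at most $\Lambda^{O(1)}\sqrt{D\ln(1/\delta)/B}=\Lambda^{O(1)}\sqrt{D/M}$ in each coordinate. A union bound finishes this case.

Suppose $\ln(1/\delta)>m$, so that $M=B/m\le nm$. Each client draws $m$ independent uniform coordinates. For each of them it reports the index and its local average plus Laplace noise of scale $\lambda=2m/(N\epsilon_1)\ge1$. This is $(\epsilon_1,0)$-DP.

The server estimates coordinate $i$ by $D/(nm)$ times the sum of the reports for $i$. This is unbiased. The sum has $nm$ independent terms, each with $q$-th absolute moment at most $q!(2\lambda)^q/D$. By Bernstein's inequality and a union bound, with the required probability all errors are

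$$O\Big(\lambda\Big(\sqrt{\frac{\Lambda D}{nm}}+\frac{\Lambda D}{nm}\Big)\Big)\le\Lambda^{O(1)}\sqrt{\frac{Dm}{B}}=\Lambda^{O(1)}\sqrt{\frac DM},$$

where we used $D=O(nm)$.

For $D=O(1)$, each client instead adds Laplace noise of scale $2D/(N\epsilon_1)$ to all coordinates. Bernstein's inequality bounds the averaged noise by $\Lambda^{O(1)}/\sqrt B$. ∎

**Proof of Theorem 1.** Consider round $t$ and write $\rho=\rho_{t-1}\le1$. The operators $I_j$ produce continuous functions, have norm $O(1)$ in the maximum norm, and satisfy $I_jI_{j-1}=I_{j-1}$. They reproduce polynomials of degree less than $\beta$. Taylor's theorem therefore gives

$$\sup_Q\|\nabla f-I_j\nabla f\|=O\big((\rho2^{-j})^\beta\big)\qquad\text{for }f\in\mathcal F_\beta. \tag{2}$$

Thus $\Delta_0f$ has $O(1)$ entries of size $O(1)$. For $j\ge1$, table $\Delta_jf$ has $O(2^{jd})$ entries of size $O((\rho2^{-j})^\beta)$. The clients rescale each table by its bound and apply Lemma 1, using the last part of the lemma for $j=0$. Composition over the $T(J+1)$ tables proves privacy.

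All estimates succeed except with probability $T(J+1)(nN)^{-3}\le1/B$. Assume that they do. Since $d\ge2\beta$ and $2^{Jd}\le M$, the error in table $j\ge1$ is at most

$$\Lambda^{O(1)}\rho^\beta\,2^{j(d/2-\beta)}M^{-1/2}\le\Lambda^{O(1)}(\rho2^{-J})^\beta .$$

The sum $\sum_jI_j\Delta_jF$ telescopes to $I_J\nabla F$. Together with (2) and $2^{-J}\le2M^{-1/d}$, this gives, for a suitable $C_0$,

$$\sup_Q\|\hat g-\nabla F\|\le\zeta:=\tfrac12\Lambda^{C_0}\max\{(\rho M^{-1/d})^\beta,\ B^{-1/2}\}.$$

If $w_*\in Q$, then strong convexity yields

$$\|w_t-w_*\|\le\|\nabla F(w_t)\|\le\|\hat g(w_t)\|+\zeta\le\|\hat g(w_*)\|+\zeta\le2\zeta.$$

For the induction we distinguish two cases. If $\Lambda^{C_0}\max\{M^{-\beta/d},B^{-1/2}\}>1$, then $M\le\Lambda^{O(1)}$, and the theorem follows from $\|w_T-w_*\|\le2$. Otherwise $\rho_t=2\zeta$ in every round, so $\|w_t-w_*\|\le\rho_t$ for all $t$. Since $\gamma_0=0$ and $\gamma_t=\beta(\gamma_{t-1}+1/d)$, we get $\rho_T\le\Lambda^{O(1)}\max\{M^{-\gamma_T},B^{-1/2}\}$. The failure event adds at most $4/B$ to the expected squared error. ∎

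**Related work.** Smith et al. (2017) asked whether locally private optimization needs interaction. They proved lower bounds for algorithms that use neighborhood oracles. Dagan and Feldman (2020) removed this restriction for one round. For small enough error, their sample lower bound is the minimum of $\exp(\Omega(d^{0.16}))$ and an exponential in a power of the condition number. It holds for linear models, which our losses are not. For $T=N=\beta=1$, Theorem 2 shows that root mean squared error $\alpha$ needs $n\epsilon^2\Lambda^2\ge(\sqrt c/\alpha)^d$ at condition number 2.

Joseph et al. (2019, 2020) use pointer problems to separate forms of interaction in the local model. Their results include a round hierarchy for sequentially interactive protocols. Pointer problems are a classical source of round lower bounds (Nisan and Wigderson, 1993).

For many records per client, Lowy and Razaviyayn (2023) and Gao et al. (2024) give algorithms with optimal error. Gao et al. compare their round counts with non-private lower bounds, which restrict the form of the algorithm (Arjevani and Shamir, 2015; Woodworth et al., 2020). We do not address whether their counts for plain convex losses are optimal. Auddy et al. (2026b) prove minimax bounds for federated estimators that use fresh samples in every round. Auddy et al. (2026a) study interaction in linear regression with vertically split data.

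Several of our tools are borrowed.

- Algorithm 1 is an iterated private version of the multiresolution encoding of gradients of Salehkaleybar et al. (2021). Private approximation of a loss on a grid appears in Wang et al. (2018).
- The data in Section B form a fingerprinting code (Tardos, 2008; Bun et al., 2014). Padding with unanimous columns and using a logistic prior follow Peter et al. (2024).
- Repeating records to obtain the dependence on $\delta$ is due to Steinke and Ullman (2016). Cai et al. (2024) use score bounds for federated DP.
- Nested hard instances in fixed dimension go back to Nemirovski and Yudin (1983). Assadi et al. (2019) use recursive instances to bound rounds for linear programming.

## B Differential privacy proofs

### B.1 Definitions

Fix an $(\epsilon,\delta)$-DP $T$-round protocol. We write TV for total variation distance. Given the data, the probability of a transcript factors as

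$$\Pr[Y_0=y_0]\prod_{c=1}^n\prod_{t=1}^T\Pr[Y_{c,t}=y_{c,t}\mid\mathcal D_c,\,y_{<t}]. \tag{3}$$

Suppose the clients are divided into parties whose data are independent. Then (3) has three consequences.

- **(a)** Given $Y_{\le t}$, the parties' data are independent, and so are their next messages.
- **(b)** The conditional law of a party's data given $Y_{\le t}$ depends only on $Y_{<t}$ and on that party's messages in round $t$.
- **(c)** The law of a party's next messages given the past transcript does not depend on how the other parties' data are distributed.

We also use group privacy: replacing at most $g$ records satisfies the DP inequality with parameters $(g\epsilon,\ ge^{(g-1)\epsilon}\delta)$.

**Groups.** Put

$$g=\min\Big\{N,\Big\lceil\frac{\ln(1/\delta)}{40\epsilon}\Big\rceil\Big\},\qquad N'=\lceil N/g\rceil,\qquad \epsilon'=g\epsilon,\qquad \delta'=ge^{(g-1)\epsilon}\delta,$$

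and $\omega=\min\{\epsilon',\epsilon'^2\}$. Each client's records are divided into $N'$ groups of size at most $g$. We have

$$nN'^2\omega\le160M\qquad\text{and}\qquad nN'\delta'\le2(nN)^{-0.07}. \tag{4}$$

Indeed, if $g=N$, then $nN'^2\omega=B/\max\{1,\epsilon N\}\le2M$. If $g<N$, then $N'\le2N/g$ gives $nN'^2\omega\le4B/\epsilon'\le160B/\ln(1/\delta)\le 160M$. The second bound follows from $nN'\delta'\le2nN\delta^{39/40}$.

**Random data.** Let $k$ be even and $H=T+1$. The *nodes* are the strings over $\{1,\dots,k\}$ of length $0,\dots,T$, and the *level* of a node is its length. Split the clients into teams 0 and 1 of sizes $n_0,n_1\ge n/3$. Team $\ell\bmod2$ owns level $\ell$. A record $\xi$ names its team and holds a pointer $\xi(v)\in\{1,\dots,k\}$ for every node $v$ of that team.

Independently for each node $v$, we draw parameters $\theta_v=(z_v,z'_v,p_v)$ with independent components. The values $z_v$ and $z'_v$ are uniform in $\{1,\dots,k\}$. With probability $1-1/(8H)$ we set $p_v=0$. Otherwise we call $v$ *mixed* and set

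$$p_v=\frac1{1+e^{-\phi_v}},\qquad \phi_v\text{ uniform on }[-2\Lambda,2\Lambda].$$

Given $\theta$, group $i$ of client $c$ consists of copies of one record $X_{c,i}$. Its pointer at $v$ equals $z'_v$ with probability $p_v$ and $z_v$ otherwise, independently over $c$, $i$ and $v$. Let $P_\theta$ be the resulting law of the transcript.

The *path* $u=(u_0,\dots,u_T)$ is defined by $u_\ell=z_{u_{<\ell}}$, where $u_{<\ell}=(u_0,\dots,u_{\ell-1})$. It is uniformly distributed.

### B.2 Most nodes have little influence

**Lemma 2.** *Let $V$ be a set of $k$ nodes of one level. Fix $\theta$ outside $V$, and draw $\theta_v$ for $v\in V$ as above. Let $\theta^{(v)}$ be $\theta$ with $\theta_v$ redrawn independently. Then, for an absolute constant $C_1$,*

$$\frac1k\sum_{v\in V}\mathbb E\,\mathrm{TV}(P_\theta,P_{\theta^{(v)}})\ \le\ \iota:=C_1H^2\Lambda\Big(\sqrt{M/k}+(nN)^{-0.07}\Big).$$

**Proof.** We first fix all of $\theta$, so that the clients' data are independent. Write $\partial_v$ for the derivative with respect to $\phi_v$. We will show

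$$\sum_{v\in V\text{ mixed}}\|\partial_vP_\theta\|_1\le TN'\big(6\sqrt{kn\omega}+8kn\delta'\big). \tag{5}$$

In proving (5), $v$ ranges over the mixed nodes of $V$ and $c$ over the team that owns $V$.

Put $U_v(x)=\mathbf 1\{x(v)=z'_v\}-p_v$ if $z_v\ne z'_v$, and $U_v=0$ otherwise. For a random record $x$, the $U_v(x)$ are independent and centered, and each lies in an interval of length 1. Also, $U_v(x)$ is the derivative in $\phi_v$ of the log-probability of $x$. Hence

$$\partial_vP_\theta(y)=P_\theta(y)\sum_{i=1}^{N'}\sum_c\mathbb E[U_v(X_{c,i})\mid Y=y]. \tag{6}$$

Fix $i$ and define

$$r_{c,t}(x,y)=\frac{\Pr[Y_{\le t}=y_{\le t}\mid X_{c,i}=x]}{\Pr[Y_{\le t}=y_{\le t}]}.$$

Let $\bar r_{c,t}$ be $r_{c,t}$ clipped to $[e^{-\epsilon'},e^{\epsilon'}]$. By group privacy and averaging, the laws in the numerator and denominator satisfy the $(\epsilon',\delta')$ inequality in both directions. So, for each possible $x$,

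$$\mathbb E_Y|r_{c,t}-\bar r_{c,t}|=\mathbb E_Y(r_{c,t}-e^{\epsilon'})_++\mathbb E_Y(e^{-\epsilon'}-r_{c,t})_+\le2\delta'.$$

Let $\mathbb E_x$ average over an independent copy $x$ of $X_{c,i}$. By Bayes' rule,

$$m^v_{c,t}:=\mathbb E[U_v(X_{c,i})\mid Y_{\le t}]=\mathbb E_x[U_v(x)\,r_{c,t}(x,Y)].$$

Define $\bar m^v_{c,t}$ by the last expression with $\bar r$ in place of $r$. We claim that

$$\mathbb E|m^v_{c,t}-\bar m^v_{c,t}|\le2\delta'\qquad\text{and}\qquad\sum_v(\bar m^v_{c,t})^2\le9\omega. \tag{7}$$

The first bound follows from $|U_v|\le1$. For the second, let $Z=\sum_v\lambda_vU_v(x)$ for an arbitrary unit vector $\lambda$. It suffices to show $\mathbb E_x[Z\bar r]\le3\sqrt\omega$.

If $\epsilon'\le1$, then $\mathbb E_x|Z|\le1/2$ gives

$$\mathbb E_x[Z\bar r]=\mathbb E_x[Z(\bar r-1)]\le(e^{\epsilon'}-1)/2\le\epsilon'.$$

If $\epsilon'>1$, we use $\mathbb E_x\bar r\le\mathbb E_xr+1=2$ and Hoeffding's bound $\Pr[Z>s]\le e^{-2s^2}$:

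$$\mathbb E_x[Z\bar r]\le2\sqrt{\epsilon'}+e^{\epsilon'}\int_{\sqrt{\epsilon'}}^\infty e^{-2s^2}ds\le3\sqrt{\epsilon'}.$$

This proves (7).

Each $m^v_{c,t}$ is a martingale in $t$ that starts at 0. Write its increment in round $t$ as $\bar m^v_{c,t}-\bar m^v_{c,t-1}$ plus a remainder. By (7), the remainder has expected absolute value at most $4\delta'$. Subtracting from both parts their conditional means given $Y_{<t}$ does not change their sum. By (a) and (b), the first parts are conditionally independent over $c$. Therefore

$$\mathbb E\Big|\sum_c(m^v_{c,t}-m^v_{c,t-1})\Big|\le\Big(\sum_c\mathbb E(\bar m^v_{c,t}-\bar m^v_{c,t-1})^2\Big)^{1/2}+8n\delta'.$$

By Cauchy–Schwarz and (7), the sum of the right side over $v$ is at most $6\sqrt{kn\omega}+8kn\delta'$. Summing over $t$ and $i$ and using (6) proves (5).

Now let $\theta_v=(z,z',p)$ be redrawn as $(\tilde z,\tilde z',\tilde p)$. We connect the two by three moves:

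$$(z,z',p)\to(z,z',0),\qquad(z,\tilde z,0)\to(z,\tilde z,1),\qquad(\tilde z,\tilde z',0)\to(\tilde z,\tilde z',\tilde p).$$

The end of each move gives the same law of records as the start of the next. Each move changes only the bias, and its pair of pointer values is uniform.

Changing the bias by at most $e^{-2\Lambda}=(nN)^{-2}$ changes the law of the data by at most $1/(nN)$ in TV. So each move costs at most

$$\frac2{nN}+\frac12\int_{-2\Lambda}^{2\Lambda}\|\partial_vP\|_1\,d\phi_v .$$

By the choice of the prior, the expectation of this integral is $32H\Lambda\,\mathbb E[\|\partial_vP_\theta\|_1\mathbf 1\{v\text{ mixed}\}]$. Averaging over $v\in V$ and applying (5) and (4) proves the lemma. ∎

### B.3 One level per round

Fix a path $u$. We say that a team is *planted to depth $j$* if its parameters are drawn as in B.1, except that $z_{u_{<\ell}}=u_\ell$ is imposed at its own levels $\ell<j$. The two teams are always drawn independently. We define two transcript laws, both depending on $u$.

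- $P^j$: both teams are planted to depth $j$.
- $Q^j$: the owner of level $j$ is planted to depth $j$, and the other team to depth $H$.

Then $P^H$ is the true law of the transcript given $u$, while $P^T$ does not depend on $u_T$. Also $Q^T=P^T$, since $T$ is the last level.

**Lemma 3.** $\mathbb E_u\mathrm{TV}(P^H,P^T)\le H^3\iota$.

**Proof.** We first show that, for $0\le j\le T$,

$$\mathbb E_u\mathrm{TV}(Q^j,P^j)\le H\iota. \tag{8}$$

Keep the owner of level $j$ at depth $j$, and raise the depth of the other team from $j$ to $H$ one step at a time. The step from $\ell$ to $\ell+1$ matters only if that team owns level $\ell$, and then $\ell>j$. Let $\theta$ be the parameters before this step and let $v=u_{<\ell}$. The value $u_\ell$ is uniform and independent of $(\theta,v)$. By convexity of TV, the step costs at most $\mathbb E\,\mathrm{TV}(P_\theta,P_{\theta^{(v)}})$ on average over $u$.

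Given $u_{<j}$, the pair $(\theta,v)$ can also be generated as follows. Draw $\theta$ with both teams planted to depth $j$. Walk from node $u_{<j}$ down to level $\ell$. At levels belonging to the owner of level $j$, take a fresh uniform step. At the other levels, follow $z$. The endpoint is $v$.

Condition on the parameters at all levels other than $\ell$, and on all fresh steps except the first. The $k$ equally likely values of the first step lead to $k$ distinct nodes of level $\ell$. The parameters at that level are still independent and distributed as in B.1. So Lemma 2 bounds the cost by $\iota$. There are at most $H$ steps, which proves (8).

Next, let $K^j_{\tau,s}(\cdot\mid y_{<s})$ be the law of the round-$s$ messages $Y_{\tau,s}$ of team $\tau$, given the past, when that team is planted to depth $j$. By (c), it does not depend on the depth of the other team. On histories impossible for team $\tau$ we use a fixed default law.

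Put $W_0=1$. For $1\le t\le T$, let $\tau$ be the owner of level $t$ and put

$$W_t(y)=\prod_{s=1}^t\min\Big\{1,\ \frac{K^t_{\tau,s}(y_{\tau,s}\mid y_{<s})}{K^H_{\tau,s}(y_{\tau,s}\mid y_{<s})}\Big\},$$

where a factor with zero denominator equals 1. Multiplying out the kernels gives

$$P^H(y_{\le t})\,W_t(y)\le Q^t(y_{\le t})\qquad\text{for }0\le t\le T. \tag{9}$$

Fix $t\ge1$. Team $\tau$ does not own level $t-1$, so it is planted to depth $H$ in both $P^H$ and $Q^{t-1}$. Moreover, $W_t$ depends only on $y_{<t}$ and $y_{\tau,t}$. Hence (9) for $t-1$ yields

$$\mathbb E_{P^H}[W_{t-1}(1-W_t)]\le\mathbb E_{Q^{t-1}}[1-W_t]\le\sum_{s=1}^t\mathbb E_{Q^{t-1}}\mathrm{TV}\big(K^H_{\tau,s}(\cdot\mid Y_{<s}),\,K^t_{\tau,s}(\cdot\mid Y_{<s})\big).$$

Again because $\tau$ does not own level $t-1$, we have $K^t_{\tau,s}=K^{t-1}_{\tau,s}$. The two kernels in the sum are therefore the conditional laws of $Y_{\tau,s}$ under $Q^{t-1}$ and under $P^{t-1}$.

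For joint laws $\mu K$ and $\nu K'$ with first marginals $\mu$ and $\nu$, the triangle inequality gives

$$\mathbb E_\mu\mathrm{TV}(K,K')=\mathrm{TV}(\mu K,\mu K')\le\mathrm{TV}(\mu K,\nu K')+\mathrm{TV}(\nu,\mu)\le2\,\mathrm{TV}(\mu K,\nu K').$$

So each term of the sum is at most $2\,\mathrm{TV}(Q^{t-1},P^{t-1})$.

Since $1-W_t\le(1-W_{t-1})+W_{t-1}(1-W_t)$, inequality (8) now implies

$$\mathbb E_u\mathbb E_{P^H}[1-W_T]\le\sum_{t=1}^T2tH\iota\le H^3\iota.$$

Finally, (9) gives $P^HW_T\le\min\{P^H,P^T\}$ pointwise, so $\mathrm{TV}(P^H,P^T)\le\mathbb E_{P^H}[1-W_T]$. ∎

### B.4 Proof of Theorem 2

Take $k=2\lceil128\,C_1^2H^{10}\Lambda^2M\rceil$. For $nN$ above a threshold depending only on $T$, we have $H^3\iota\le1/8$. By Lemma 3, a guess of the parity of $u_T$ from $(u_{<T},Y)$ is then correct with probability at most $5/8$. We now make this parity determine the position of $w_*$.

**Nested balls.** A maximal $k^{-1/d}$-separated subset of the unit ball covers the ball at radius $k^{-1/d}$. By comparing volumes, it has at least $k$ points $q_1,\dots,q_k$. Put $q_{\ell,i}=q_i$ for $\ell<T$, and $q_{T,i}=(-1)^iq_0$ for a fixed unit vector $q_0$.

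For a constant $c_0\le1/2$ chosen below, define

$$\rho_0=1,\qquad A_\ell=c_0\rho_\ell^\beta,\qquad\rho_{\ell+1}=A_\ell k^{-1/d}/4.$$

By induction,

$$A_T=c_0\big(c_0k^{-1/d}/4\big)^{\beta+\dots+\beta^T}. \tag{10}$$

The root has center 0. If node $v$ has level $\ell<T$ and center $o_v$, then its $i$-th child has center $o_v+A_\ell q_{\ell,i}$. The *ball* of a node $v$ of level $\ell$ is the open ball of radius $2\rho_\ell$ around $o_v$. Its *core* is the closed ball of radius $\rho_\ell$.

The balls of the children of $v$ are disjoint, since their centers are at least $4\rho_{\ell+1}$ apart. They lie in the core of $v$, since $A_\ell+2\rho_{\ell+1}\le\frac32A_\ell\le\rho_\ell$. Hence the *shells*, each being a ball minus its core, are pairwise disjoint over all nodes.

**Losses.** Fix a smooth function $\psi$ on $\mathbb R$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. For a node $v$ of level $\ell$ and a pointer $i$, let

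$$h_{v,i}(w)=A_\ell\,\langle q_{\ell,i},\,w-o_v\rangle\ \psi\big(\|w-o_v\|^2/\rho_\ell^2\big).$$

A record $\xi$ of team $\tau$ has the loss

$$f(w;\xi)=\frac32\Big(\frac{\|w\|^2}2-\frac n{n_\tau}\sum_{v\text{ owned by }\tau}h_{v,\xi(v)}(w)\Big).$$

By scaling, $\|\nabla^jh_{v,i}\|\le C_\beta A_\ell\rho_\ell^{1-j}\le C_\beta c_0$ for $1\le j\le\beta+1$, where $C_\beta$ depends only on $\beta$. For $j\ge2$ this derivative vanishes outside the shell of $v$, so at most one node contributes at any point. For $j=1$ at most one node per level contributes, and $\sum_\ell A_\ell\le2c_0$.

As $n/n_\tau\le3$, a small enough $c_0=c_0(\beta)$ ensures $I\preceq\nabla^2f\preceq2I$, $\|\nabla f(0)\|\le1$, and $\|\nabla^jf\|\le2$ for $3\le j\le\beta+1$. Thus every record has its loss in $\mathcal F_\beta$.

**The optimum.** With probability at least $7/8$, none of the $H$ nodes on the path is mixed. In that case, at each of these nodes, all records of the owning team point along the path. Consider

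$$w^\circ=\sum_{\ell=0}^TA_\ell q_{\ell,u_\ell}=o_{u_{<T}}+(-1)^{u_T}A_Tq_0 .$$

This point lies in the core of every node on the path, and in the ball of no other node. Therefore

$$\nabla F(w^\circ)=\frac32\Big(w^\circ-\sum_{\ell=0}^TA_\ell q_{\ell,u_\ell}\Big)=0,$$

and so $w_*=w^\circ$.

Guess the parity of $u_T$ according to which of the two points $o_{u_{<T}}\pm A_Tq_0$ is nearer to $\hat w$. With probability at least $1-5/8-1/8=1/4$, the guess is wrong and $w_*=w^\circ$. On this event $\|\hat w-w_*\|\ge A_T$. So some data set has expected squared error at least $A_T^2/4$. By (10), $k=O(T^{10}\Lambda^2M)$ and $d\gamma_T\ge\max\{1,\gamma_T\}$, this gives the first term of Theorem 2.

**The term $1/B$.** Bounds of this type are known (Beimel et al., 2008; Chan et al., 2012; Lowy and Razaviyayn, 2023). We include a proof for the protocols of Definition 2.

Let $g_0=\min\{N,\lfloor1/\epsilon\rfloor\}$ and $\epsilon_0=g_0\epsilon\le1$. Client $c$ has a bit $b_c$. Of its records, $g_0$ have loss $\frac12\|w-b_cq_0\|^2$, and the others have loss $\frac12\|w\|^2$. Then $w_*=g_0Sq_0/(nN)$ with $S=\sum_cb_c$. Put $\hat S=nN\langle\hat w,q_0\rangle/g_0$. Let $\sigma^2$ be its largest mean squared error over all bit vectors, which we may assume to be finite.

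Let the bits be independent with mean $p\in[\frac14,\frac34]$, and put $\pi=p(1-p)$. Let $P_0$ and $P_1$ be the transcript laws given $b_c=0$ and $b_c=1$. They satisfy the $(\epsilon_0,3N\delta)$ inequality in both directions. Wherever $P_1\ge P_0$,

$$(\sqrt{P_1}-\sqrt{P_0})^2\le(e^{\epsilon_0/2}-1)^2P_0+(P_1-e^{\epsilon_0}P_0)_+,$$

and the symmetric bound holds elsewhere. By Cauchy–Schwarz, $\pi(\sqrt{P_1}+\sqrt{P_0})^2\le pP_1+(1-p)P_0$. Hence

$$\mathrm{Var}\,\mathbb E[b_c\mid Y]=\pi^2\sum_y\frac{(P_1-P_0)^2}{pP_1+(1-p)P_0}\le\pi\sum_y(\sqrt{P_1}-\sqrt{P_0})^2\le\pi\lambda,$$

where $\lambda=0.43\epsilon_0^2+6N\delta$. For large $nN$ we have $\lambda\le1/2$ and $n\lambda\le n\epsilon_0^2+1$. By (a) and the law of total variance, these variances add over clients, so $\mathrm{Var}\,\mathbb E[S\mid Y]\le n\pi\lambda$.

Since $|\mathbb E_p\hat S-np|\le\sigma$, the mean value theorem gives a $p\in[\frac14,\frac34]$ with $\frac d{dp}\mathbb E_p\hat S\ge n-4\sigma$. At this $p$,

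$$n-4\sigma\le\frac{\mathrm{Cov}(\hat S,\mathbb E[S\mid Y])}\pi\le(\sqrt{n\pi}+\sigma)\sqrt{\frac{n\lambda}\pi}\le n\sqrt\lambda+3\sigma\sqrt{n\lambda}.$$

It follows that $\sigma\ge n/(28+12\epsilon_0\sqrt n)$. Finally, $N/g_0\le\max\{1,2\epsilon N\}\le2\sqrt B$, so the worst-case root mean squared error of $\hat w$ is at least

$$\frac{g_0\sigma}{nN}\ge\frac1{28N/g_0+12\sqrt B}\ge\frac1{68\sqrt B}.$$

This completes the proof of Theorem 2. ∎
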